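# The Late Arrivals Problem with General Delays and Light-Tailed Service is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers are booked at unit intervals, suffer i.i.d. delays, and join a single-server queue. Finding the equilibrium of this system is Kendall's "late arrivals problem". We fix any service-time law with a finite exponential moment and a rational mean in $(0,1)$, and take as input the delay law, given as a list of rational probabilities on $\{0,\dots,M\}$. We prove that computing the mean workload to $m$ binary places, with $m$ part of the input, is #P-hard. Thus, unless permanents can be computed in polynomial time, no general solution can be evaluated in time polynomial in the size of the data and in $m$, even for constant or exponential service. Hardness persists for decreasing concave delay distributions, for finite mixtures of geometric laws, and for exponentially small contaminations of any fixed law. For unit service with balking we give a matching upper bound on the complexity.

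## 1 Introduction

This paper concerns a single-server queue whose $i$th customer is booked for time $i$ and turns up at time
$$t_i=i+\xi_i,\qquad i\in\mathbb Z. \tag{1.1}$$
The delays $\xi_i$ are i.i.d. with law $p$. The service times are i.i.d. copies of a variable $V$, independent of the delays. Throughout, the law of $V$ is fixed and satisfies
$$V\ge0,\qquad \rho=\mathbb E V\in(0,1)\cap\mathbb Q,\qquad \mathbb E e^{\theta V}<\infty\ \text{ for some }\theta>0. \tag{1.2}$$
If $A[s,u]$ is the work arriving during $[s,u]$, the workload is $W(u)=\sup_{s\le u}\big(A[s,u]-(u-s)\big)$. Its law is periodic in $u$, and its equilibrium mean is
$$F(p)=\int_0^1\mathbb E\,W(u)\,du. \tag{1.3}$$

*Remark 1.* The mean first-come first-served waiting time $\bar w$ satisfies $F=\rho\bar w+\mathbb EV^2/2$, see [6]. A customer with $V=0$ is one who balks. When $V$ is Bernoulli$(\rho)$ and the delays are integers we speak of the *slotted queue*. At integer times its workload equals its length, whose mean is $F+\rho/2$. The $EDA/D/1$ queue of Lancia, Guadagni, Ndreca and Scoppola [12] is the slotted queue with geometric $p$, obtained by rounding exponential delays.

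The process (1.1) describes aircraft approaching a runway, vessels calling at a port, and patients attending a clinic. Winsten [18] and Mercer [13] analysed the queue under bounds on the lateness, and Kendall [10] singled it out as a "notoriously difficult problem". Guadagni, Ndreca and Scoppola [9] developed approximations for it. For exponential delays, Lancia et al. [12] derived a functional equation, proved super-exponential decay of the stationary law, and obtained an accurate truncation scheme. They record that the queue fed by (1.1) remains an open problem. Later work treats heavy traffic and stability [1, 2] and large deviations [7].

We ask whether a solution for general $p$ can exist. The classical solutions of queueing theory can be evaluated quickly to many digits. This is true of the Pollaczek–Khinchine formula, of the root that solves $GI/M/1$, and of any geometrically convergent series with easily computed terms. Accordingly, by *computing $F$* we mean the following task.

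> Given rational probabilities $p_0,\dots,p_M$ for the delays $0,\dots,M$, and an integer $m$ in unary, find a rational number within $2^{-m}$ of $F(p)$.

Our main result, Theorem 6, is that this task is #P-hard for every service law satisfying (1.2). We prove it by a polynomial-time Turing reduction from the permanent of a 0–1 matrix, which is #P-complete by Valiant's theorem [16]. A polynomial-time algorithm for $F$, for even one such service law, would therefore imply P = NP. The load is fixed and may be light or heavy. The largest delay is bounded by the length of the input.

Hardness and undecidability results are known for the control of queueing networks [14] and for stationary laws of constrained random walks in high dimension [8]. Closer to our subject, order statistics of independent variables with arbitrary, different laws are expressed by permanents [3, 17]. This does not give hardness for (1.1), where the arrival laws are translates of one another and only a single equilibrium average is observed. We know of no earlier hardness result for this model.

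In Section 2 we extend $F$ to complex-valued delay laws and show that its values at ordinary laws give access to the joint effect of prescribed batches of customers. In Section 3 we arrange large batches so that their joint effect counts perfect matchings. In Section 4 we show that hardness survives strong restrictions on $p$, and we give algorithms for the slotted queue.

Several tools are borrowed. Interpolation in counting reductions goes back to Valiant, and the method of numerical continuation is Barvinok's [4]. Mixed differences of a performance measure are the basis of light-traffic expansions [5, 15]. The arrangement of batches in Section 3 uses the parking condition of Konheim and Weiss [11].

## 2 Mean workload: complex delays and analytic continuation

A *family* is a finite list $\mu=(\mu_1,\dots,\mu_R)$ of finite complex measures on $\mathbb R$. Its norm $\|\mu\|$ is the sum of their total variations. We attach to it one customer for each pair $j=(r,i)$, $i\in\mathbb Z$, and write $\mu_j=\mu_r(\cdot-i)$.

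The family is *proper* if its measures are nonnegative with total mass one. It then describes a superposition of $R$ scheduled streams: independently of the others, customer $j$ arrives according to $\mu_j$ and stays away with the remaining probability.

For a finite list $x$ of epochs, let $w(x)$ be the mean of $\int_0^1W(u)\,du$ when customers arrive only at those epochs. For an integer $T\ge0$ put $I_T=[1-T,1)$ and
$$F_T(\mu)=\sum_{J\text{ finite}}\ \prod_{j\notin J}\big(1-\mu_j(I_T)\big)\int_{I_T^J}w(x)\prod_{j\in J}\mu_j(dx_j). \tag{2.1}$$
Since $I_T$ has integer length,
$$\sum_j|\mu_j|(I_T)=T\|\mu\|. \tag{2.2}$$
Also $w(x)\le\rho|J|$. Hence (2.1) converges absolutely and is entire along each complex line.

For proper $\mu$, (2.1) is the mean workload when arrivals outside $I_T$ are ignored. In particular $F_T(p)\uparrow F(p)$ for any probability law $p$.

**Lemma 1.** *There are constants $\eta\in(0,1)$ and $\gamma,C>0$, depending only on the law of $V$, with the following property. If $\|\mu-\pi\|<\eta$ for some proper family $\pi$, then $F(\mu)=\lim_TF_T(\mu)$ exists and*
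$$|F_T(\mu)|\le C,\qquad |F(\mu)-F_T(\mu)|\le Ce^{-\gamma T}. \tag{2.3}$$
*On this set of families, $F$ is holomorphic along each complex line.*

*Proof.* As $\rho<1$, we can fix $\theta>0$ such that $\varphi=\mathbb Ee^{\theta V}<1+\theta$. Choose $\eta$ so small that
$$\gamma=\theta-(\varphi-1)-(\varphi+1)\eta>0.$$

Let $x\in I_T^J$, let $x'$ be its part in $I_{T-1}$, and let $A$ be the total work brought by $x$. If removing the earlier customers changes $W(u)$ for some $u\in[0,1)$, then $W(u)\le A-(T-2)$. Hence
$$0\le w(x)-w(x')\le\mathbb E(A-T+2)^+\le\theta^{-1}e^{-\theta(T-2)}\varphi^{|J|}.$$
Replacing $w(x)$ by $w(x')$ in (2.1) gives $F_{T-1}(\mu)$. Therefore
$$|F_T(\mu)-F_{T-1}(\mu)|\le\theta^{-1}e^{-\theta(T-2)}\prod_j\Big(|1-\mu_j(I_T)|+\varphi\,|\mu_j|(I_T)\Big).$$
The $j$th factor is at most $1+(\varphi-1)\pi_j(I_T)+(\varphi+1)|\mu_j-\pi_j|(I_T)$. By (2.2), the right-hand side is at most $\theta^{-1}e^{2\theta}e^{-\gamma T}$. Since $F_0=0$, summing over $T$ gives (2.3), and uniform convergence gives holomorphy. ∎

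By Cauchy's estimate, $F$ is Lipschitz, with a uniform constant, on each ball of radius $\eta/2$ about a proper family. We also need the following standard fact, proved in Appendix A.

**Lemma 2.** *Fix a complex neighbourhood $\Omega$ of $[0,1]$ and a constant $C$. Let $f$ be holomorphic on $\Omega$ with $|f|\le C$. Then $f(1)$ and the Taylor coefficients of $f$ at $0$ up to order $m$ can be found to within $2^{-m}$ from approximate values of $f$ at rational points of $[0,2^{-L}]$. The algorithm does not depend on $f$. Its running time and the number of digits it requests are polynomial in $m+L$.*

For the rest of this section we assume an oracle that computes $F$ in the sense of Section 1. Write $\pi^\circ=(\delta_0,0,\dots,0)$ for the family of punctual customers.

**Lemma 3.** *Let $\mu$ be a family of $R$ complex measures on $\{0,\dots,M\}$, with total mass one and $\|\mu-\pi^\circ\|<\eta/20$. With the oracle, $F(\mu)$ can be found to within $2^{-m}$ in time polynomial in $R,M,m$, using polynomially many digits of the weights of $\mu$.*

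*Proof.* We enlarge the class of accessible families in three steps.

*Proper families with rational weights.* Consider the single delay law
$$p=\sum_{r=1}^R\mu_r\big(\cdot-r(M+T)\big).$$
Different blocks of $p$ are at distance at least $T$, so each customer can reach $I_T$ through at most one block. The pairs $(r,i)$ that can contribute to $I_T$ thus correspond to distinct, independent customers of the stream with law $p$. It follows that $F_T(p)=F_T(\mu)$, and so $|F(p)-F(\mu)|\le2Ce^{-\gamma T}$. One query with $T=O(m)$ suffices.

*Real families with rational weights, total mass one, and $\|\mu-\pi^\circ\|<\eta/8$.* The negative part of $\mu$ has mass $\nu<\eta/8$. The family $\pi=|\mu|/\|\mu\|$ is proper, and $\|\mu-\pi\|\le4\nu<\eta/2$. Hence $F(\pi+\zeta(\mu-\pi))$ is holomorphic and bounded by $C$ for $|\zeta|<2$. Its argument is proper for $0\le\zeta\le1/4$. Lemma 2 and the first step give its value at $\zeta=1$.

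*Complex families.* By the Lipschitz bound we may round $\mu$ to Gaussian rational weights, keeping total mass one and $\|\mu-\pi^\circ\|<\eta/16$. The function $F(\operatorname{Re}\mu+\zeta\operatorname{Im}\mu)$ is holomorphic and bounded by $C$ for $|\zeta|<2$. The second step evaluates it at rational $\zeta\in[0,1]$. We find $O(m)$ Taylor coefficients by Lemma 2 and sum the series at $\zeta=\sqrt{-1}$. ∎

We now put these quantities in algebraic form. Take commuting variables $z_x$ for the integers $x\in I_T$, set $z_x=1$ for the other integers, and write $h_x=z_x-1$. Define a linear functional on polynomials by
$$\langle z_{x_1}\cdots z_{x_k}\rangle_T=w(1-T,\dots,-1,0,\ x_1,\dots,x_k),\qquad x_1,\dots,x_k\in I_T.$$
Thus $z_x$ adds a customer at time $x$ to the punctual stream. For measures $\nu_r$ on $\{0,\dots,M\}$, formula (2.1) reads
$$F_T(\delta_0,\nu_1,\dots,\nu_R)=\Big\langle\prod_{r=1}^R\prod_{i\in\mathbb Z}\Big(1+\sum_x\nu_r(x)h_{x+i}\Big)\Big\rangle_T. \tag{2.4}$$

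**Lemma 4.** *Let $P(h_0,\dots,h_M)$ be a rational polynomial with no terms of degree less than two, each of whose monomials involves at most three distinct variables. Put*
$$Q=\sum_{i\in\mathbb Z}P(h_i,\dots,h_{i+M}).$$
*With the oracle, $\langle Q^n\rangle_T$ can be found to within $2^{-m}$ for any $T\ge T_0$. Both $T_0$ and the running time are polynomial in $n,m,M,\deg P$ and the encoding length of $P$.*

*Proof.* Up to a multinomial factor, a monomial of degree $d$ in $X,Y,Z$ is a coefficient of $(X+\alpha Y+\beta Z)^d$, viewed as a polynomial in $\alpha,\beta$. Interpolating on $\alpha,\beta\in\{0,\dots,d\}$, we obtain in polynomial time a decomposition
$$P=\sum_rc_r\ell_r^{\,d_r},\qquad d_r\ge2,$$
with rational $c_r$ and rational linear forms $\ell_r$. Let $\ell_{r,i}$ be $\ell_r$ with its indices shifted by $i$. For $N=0,\dots,n$ consider the polynomial
$$G_N(\zeta)=\Big\langle\prod_{r,i}\big(1+\zeta c_r\ell_{r,i}^{\,d_r}\big)^N\Big\rangle_T.$$

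Factor
$$1+\zeta c_rX^{d_r}=\prod_{e=1}^{d_r}(1+\lambda_{r,e}X).$$
The numbers $-\lambda_{r,e}$ are the $d_r$th roots of $-\zeta c_r$, and they sum to zero because $d_r\ge2$. Identify a linear form with the measure given by its coefficients. By (2.4), $G_N(\zeta)=F_T(\mu)$, where $\mu$ consists of $\delta_0$ and $N$ copies of each $\lambda_{r,e}\ell_r$. This family has total mass one, and
$$\|\mu-\pi^\circ\|=N\sum_rd_r|\zeta c_r|^{1/d_r}\|\ell_r\|.$$
This is less than $\eta/20$ whenever $|\zeta|<2^{1-L}$, for a suitable polynomially bounded $L$.

Consequently $f(\zeta)=G_N(2^{-L}\zeta)$ is bounded by $C$ for $|\zeta|<2$. Lemma 3 evaluates it at rational points of $[0,1]$, with an additional error of at most $Ce^{-\gamma T}$. Lemma 2 requests only polynomially many digits, so this error is admissible once $T$ exceeds a polynomial bound $T_0$. We thus obtain $[\zeta^n]G_N$ to within $2^{-m-n}$.

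Finally, the product defining $G_N$ is the formal series $\exp\big(N(\zeta Q+O(\zeta^2))\big)$. Hence $[\zeta^n]G_N$ is a polynomial in $N$ of degree at most $n$, and the coefficient of $N^n$ is $\langle Q^n\rangle_T/n!$. Its $n$th finite difference in $N$ is $\langle Q^n\rangle_T$. ∎

## 3 The joint effect of batches of customers

In this section we first compute, path by path, the joint effect of several batches on the workload. We then choose $P$ so that a coefficient of $\langle Q^n\rangle_T$ is, up to a small error, proportional to a permanent.

Fix a realisation of the punctual stream, which we call the *background*. Consider $k\ge2$ extra batches, bringing amounts of work $S_1,\dots,S_k\ge0$ at times $\tau_1\le\dots\le\tau_k\le u$. Let $W_J(u)$ be the workload when only the batches in $J$ are added, and put
$$\kappa(u)=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}W_J(u).$$
Let $c(t)$ be the idle time during $[\tau_1,t]$ of the server fed by the background alone. With $\tau_{k+1}=u$, define the *slacks*
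$$\sigma_j=S_1+\dots+S_{j-1}-c(\tau_j),\qquad 2\le j\le k+1.$$

**Lemma 5.** *If $\sigma_j\le0$ for some $2\le j\le k$, then $\kappa(u)=0$. If $\sigma_k\le S_i$ for all $2\le i<k$, then*
$$\kappa(u)=(\sigma_*\wedge\sigma_{k+1})^+-\big(\sigma_*\wedge(\sigma_{k+1}-S_k)\big)^+,\qquad\sigma_*=\min_{2\le j\le k}\sigma_j. \tag{3.1}$$
*In all cases $|\kappa(u)|\le2^kS_1$.*

*Proof.* The workload does not depend on the order of service, so we may serve the batches only during the idle time of the background. For $J\subseteq\{2,\dots,k\}$, the idle time of system $J$ during $[\tau_1,u]$ is then
$$c_J=\max_{j\in J\cup\{k+1\}}\Big(c(\tau_j)-\sum_{i\in J,\ i<j}S_i\Big).$$
Adding the first batch raises the workload at $u$ by $(S_1-c_J)^+$. Hence
$$\kappa(u)=\sum_{J\subseteq\{2,\dots,k\}}(-1)^{k-1-|J|}\Big(\min_{j\in J\cup\{k+1\}}\Big[S_1+\sum_{i\in J,\ i<j}S_i-c(\tau_j)\Big]\Big)^+. \tag{3.2}$$
This gives the last assertion.

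Given $j$ and $J$, let $j'$ be the least element of $J\cup\{k+1\}$ with $j'\ge j$. The bracket at $j'$ is at most
$$\sigma_j-\sum_{2\le i<j,\ i\notin J}S_i.$$
If $\sigma_j\le0$, every term of (3.2) therefore vanishes. Under the second hypothesis, taking $j=k$ shows that only $J=\{2,\dots,k\}$ and $J=\{2,\dots,k-1\}$ can contribute. These two terms give (3.1), because $\sigma_{k+1}-S_k\le\sigma_k$. ∎

We can now prove the main result.

**Theorem 6.** *For every service law satisfying (1.2), computing $F(p)$ to within $2^{-m}$, given rational $p_0,\dots,p_M$ and $m$ in unary, is #P-hard under polynomial-time Turing reductions.*

*Proof.* Let $B$ be an $n\times n$ matrix of zeros and ones. We may assume that $n$ exceeds a constant depending only on the law of $V$.

*The construction.* Let $K\ge n^3$ be the least integer for which $\Lambda=\rho K/(1-\rho)$ is an integer multiple of $8$. Since $\rho$ is rational, $K=n^3+O(1)$. A batch of $K$ customers brings mean work
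$$a=\rho K=(1-\rho)\Lambda,$$
so $\Lambda$ is roughly the time the server needs to absorb it. Define the integers
$$x_s=\begin{cases}(n+s-\tfrac74)\Lambda,&1\le s\le n,\\[2pt](n+s-\tfrac54)\Lambda,&n<s\le2n.\end{cases}$$
We call $s\le n$ a *row label* and $s>n$ a *column label*. Put $H_x=z_x^K-1$ and
$$P=\sum_{j,l=1}^nB_{jl}\,y^{j+l}\,H_0\,H_{x_j}H_{x_{n+l}}.$$
For integer $y$ this polynomial satisfies the hypotheses of Lemma 4. The quantity $\langle Q^n\rangle_T$ is a polynomial in $y$ of degree at most $2n^2$. By interpolation at $y=0,\dots,2n^2$, the oracle lets us find
$$\Gamma(B)=[y^{n(n+1)}]\,\langle Q^n\rangle_T$$
to within $1/20$ in polynomial time. Here $T\ge3nΛ$ is bounded by a polynomial in $n$ and is the same for all $B$.

A term of $\Gamma(B)$ is an ordered list of $n$ triples $(i,j,l)$ with $B_{jl}=1$. The triple with *shift* $i$ places three batches:

- an unlabelled batch at time $i$;
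- a batch labelled $j$ at time $i+x_j$;
- a batch labelled $n+l$ at time $i+x_{n+l}$.

The chosen power of $y$ forces the $2n$ labels to sum to $1+2+\dots+2n$. The term vanishes unless all its batches lie in $I_T$, which leaves at most $(n^2T)^n$ terms.

For such a term put $k=3n$ and list the batch times as $\tau_1\le\dots\le\tau_k\le0$. Then $\tau_1$ is the least shift. The value of the term is $\int_0^1\mathbb E\kappa(u)\,du$, where the $S_j$ are independent sums of $K$ service times.

*A typical event.* For a given term, let $\mathcal G$ be the event that
$$|S_1+\dots+S_j-ja|\le\frac a{100},\qquad|c(t)-(1-\rho)(t-\tau_1)|\le\frac a{100}$$
for all $j\le k$ and all $t\in[\tau_1,\tau_1+3n\Lambda]\cap I_T$.

Let $A_0$ and $W_0$ denote the input and the workload of the background. Work conservation gives
$$c(t)=t-\tau_1-A_0(\tau_1,t]+W_0(t)-W_0(\tau_1).$$
Since $\varphi<e^\theta$, a Chernoff bound gives $\mathbb P(W_0(t)>x)=O(e^{-\theta x})$, uniformly in $t$ and $T$. By Bernstein's inequality, a sum of $O(nK)$ service times deviates from its mean by more than $a/400$ with probability $O(e^{-bK/n})$, for some constant $b>0$. A union bound over $O(nK)$ integer times yields, for some constant $b'>0$,
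$$\mathbb P(\mathcal G^c)\le e^{-b'n^2}. \tag{3.3}$$

We shall twice use the following observation. Suppose that at most $g$ batches arrive strictly before a time $t\le\tau_k$, where
$$(g+\tfrac18)\Lambda\le t-\tau_1\le3n\Lambda. \tag{3.4}$$
On $\mathcal G$, the first batch arriving at or after $t$ has slack at most $(\frac1{50}-\frac18)a<0$. Hence $\kappa=0$ on $\mathcal G$, by Lemma 5.

*Case 1: the labels are not all distinct.* Their sum is $1+\dots+2n$, so for some $r<2n$ the $r$th smallest label exceeds $r$. Take $t=\tau_1+x_{r+1}$. At most $g=n+r-1$ batches arrive before $t$, and at least one arrives at or after it. Moreover $x_{r+1}\ge(g+\frac14)\Lambda$. Thus (3.4) holds and $\kappa=0$ on $\mathcal G$.

*Case 2: the labels are distinct, and some shift is at least $\tau_1+3\Lambda/8$.* Let $s$ be the column label of that triple, and take $t=\tau_1+x_s+3\Lambda/8$. Successive $x_s$ differ by at least $\Lambda$, so no batch with label $s$ or higher arrives before $t$. Thus (3.4) holds with $g=n+s-1$, and again $\kappa=0$ on $\mathcal G$.

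*Case 3: the labels are distinct, and all shifts are below $\tau_1+3\Lambda/8$.* The unlabelled batches come first, followed by the others in the order of their labels. On $\mathcal G$, the ratio $\sigma_j/a$ is within $1/50$ of
$$j-1-\frac{\tau_j-\tau_1}{\Lambda}.$$
This number is at least $5/8$ for an unlabelled batch with $j\ge2$, at least $3/8$ for a row batch, and at most $1/4$ for a column batch. Also $S_i\ge49a/50$ for every $i$.

So on $\mathcal G$ formula (3.1) applies, and the minimum $\sigma_*$ is attained at a column batch. Let $\kappa^*(u)$ be the right-hand side of (3.1) with the minimum restricted to $2n<j\le3n$. Then $\kappa=\kappa^*$ on $\mathcal G$, and $0\le\kappa^*\le S_k$ everywhere.

The law of $\kappa^*(u)$ depends only on $\tau_1$ and on the times of the column batches. It is therefore determined by the vector of shifts, listed by column, and does not depend on how rows are paired with columns. The same is true of the requirement that all batches lie in $I_T$.

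*Summation.* A term in Case 3 is specified by a permutation counted by $\operatorname{per}B$, an admissible vector of shifts listed by column, and an ordering of the $n$ triples. Let $\Theta$ be the sum of $\int_0^1\mathbb E\kappa^*(u)\,du$ over the admissible vectors. It does not depend on $B$.

By (3.3), Lemma 5 and the Cauchy–Schwarz inequality, the events $\mathcal G^c$ cause a total error of order at most
$$(n^2T)^n\,2^{3n}K\,e^{-b'n^2/2}.$$
This tends to zero, because $T$ is polynomial in $n$. For large $n$, therefore,
$$|\Gamma(B)-n!\,\Theta\operatorname{per}B|\le\tfrac1{20}\qquad\text{for every }B. \tag{3.5}$$

All summands of $\Theta$ are nonnegative. Consider the one in which every shift equals $-x_{2n}-\Lambda/2$. On $\mathcal G$, each column slack exceeds $a/5$, and $a/2<\sigma_{k+1}<S_k$. Thus $\kappa^*\ge a/5$ on $\mathcal G$, and $\Theta\ge1$ for large $n$.

By (3.5) we can find $n!\,\Theta\operatorname{per}B$ to within $1/10$. Applying the same procedure to the identity matrix, we find $n!\,\Theta$ to within $1/10$. Since $\operatorname{per}B\le n!$, the quotient of the two approximations differs from $\operatorname{per}B$ by at most
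$$\frac{(1+n!)/10}{n!-1/10}<\frac12.$$
Rounding gives $\operatorname{per}B$. ∎

*Remark 2.* An additive constant in $F$ passes through Lemma 3 and does not affect the coefficient of $\zeta^n$ in Lemma 4. By Remark 1, Theorem 6 therefore holds for the mean waiting time too. It also holds for the mean length of the slotted queue. That length never exceeds $M+1$, so computing its stationary probabilities to $m$ places is #P-hard as well.

## 4 Regular delay laws and numerical approximation

The delay laws built in Lemma 3 are very irregular, and one might hope that realistic shapes are easier. However, the radius of analyticity in Lemma 1 does not depend on the delay law. This allows us to move the difficulty close to any law we choose.

**Theorem 7.** *Assume (1.2). Computing $F$ to within $2^{-m}$, with $m$ in unary, remains #P-hard for each of the following classes of delay laws.*

1. *The laws $(1-\zeta)\pi+\zeta p$, where $\pi$ is any fixed law on $\mathbb R$, for instance an exponential law. The input is a rational list $p$ of encoding length $L$ and a rational $\zeta\in[0,2^{-L}]$.*
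2. *The rational laws on $\{0,\dots,M\}$ for which $p_0,\dots,p_M$ is decreasing and concave.*
3. *The finite mixtures of geometric laws $\big((1-q)q^d\big)_{d\ge0}$ whose parameters $q$ lie in a fixed nonempty open subinterval of $(0,1)$. The input is the list of rational weights and parameters, of any length.*

*Proof.* For any two laws $\pi$ and $p$, Lemma 1 shows that
$$f(\zeta)=F\big((1-\zeta)\pi+\zeta p\big)$$
is holomorphic and bounded by $C$ within distance $\eta/2$ of $[0,1]$. Lemma 2 recovers $F(p)=f(1)$ from values on $[0,2^{-L}]$, in time polynomial in $m+L$. With Theorem 6, this proves the first claim.

For the second, take $\pi_d$ proportional to $(M+1)^2-d^2$ for $0\le d\le M$. Its first differences are at most $-(M+1)^{-3}$, and its second differences at most $-2(M+1)^{-3}$. Thus $(1-\zeta)\pi+\zeta p$ is decreasing and concave for $0\le\zeta\le(M+1)^{-3}/3$, and the same argument applies.

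For the third, we first approximate a given $p$ by a signed mixture. Identify a sequence with its generating function in $X$. Fix a rational $q$ in the interval and put
$$Y=\frac{X-q}{1-qX}=(1-q^2)\frac X{1-qX}-q.$$
This map preserves the closed unit disc. As a function of $Y$, the expression $(1-qX)p(X)$ is holomorphic for $|Y|<1/q$, and is bounded by $2^{O(M+1)}$ on a fixed disc of radius greater than one. Truncate its Taylor series at a suitable degree $D=O(M+m)$, and divide by $1-qX$. The result is a rational linear combination of
$$\frac{X^d}{(1-qX)^{d+1}}=\frac1{d!}\,\partial_q^d\,\frac1{1-qX},\qquad0\le d\le D.$$
It differs from $p(X)$ by $O(2^{-m})$ on a fixed neighbourhood of the closed unit disc. By Cauchy's estimate, the difference is also $O(2^{-m})$ in total variation.

Replace the derivatives by difference quotients with step $\varepsilon=2^{-\operatorname{poly}(M+m)}$, and normalise the mass to one. We obtain a signed combination $\tilde p$ of the geometric laws with parameters $q,q+\varepsilon,\dots,q+D\varepsilon$. Its weights are rationals of polynomial length, and $\|\tilde p-p\|=O(2^{-m})$. We may assume $m$ so large that this norm is below $\eta/2$.

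Let $\pi$ be the equally weighted mixture of the same laws. Then $(1-\zeta)\pi+\zeta\tilde p$ has positive weights for $0\le\zeta\le2^{-L}$, with $L$ polynomial. Lemma 1 applies to it within distance $\eta/6$ of $[0,1]$. Lemma 2 therefore gives $F(\tilde p)$, which equals $F(p)+O(2^{-m})$. ∎

We close with upper bounds. For the slotted queue they show that #P is the right complexity class, and that the difficulty lies in obtaining many digits.

**Theorem 8.** *Consider the slotted queue with a fixed rational $\rho\in(0,1)$.*

1. *Given rational $p_0,\dots,p_M$, the value $F(p)$ can be found to within $2^{-m}$ in polynomial time with one query to a #P oracle.*
2. *It can be found without an oracle in time $2^{O(m)}$ times a polynomial in the input length.*
3. *For fixed $k$, if $p$ is a mixture of $k$ geometric laws with rational weights and rational parameters at most $q<1$, it can be found in time polynomial in the input length, $m$ and $1/(1-q)$.*

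*Proof.* By (2.3) it suffices to approximate $F_T$ for some $T=O(m)$.

At most $M+T$ customers can arrive in $I_T$. So $F_T$ is a sum, over their delays and balking decisions, of easily computed nonnegative rationals with a common denominator of polynomial length. Its numerator is a #P function, which proves the first claim.

The number $N$ of arrivals in $I_T$ is a sum of independent Bernoulli variables, with mean at most $T$. It bounds the truncated workload, and $\mathbb E[N;N>3T]$ is exponentially small in $T$. We may therefore multiply the $M+T$ linear generating functions of the customers in the variables $z_x$, discarding all terms of degree above $3T$. At most $\binom{4T}T\le16^T$ monomials remain at each stage. This proves the second claim.

For the third, delete the customers booked before time $-T'$, where $T'\ge T$. The mean number of them arriving in $I_T$ is at most $q^{T'-T}/(1-q)$, and each changes the workload by at most one. The mean workload of the remaining system thus lies between $F_T-q^{T'-T}/(1-q)$ and $F$. A value of $T'$ polynomial in $m$ and $1/(1-q)$ makes the error small enough.

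In the remaining system, the queue length and the numbers of late customers of the $k$ types form a Markov chain. Up to time $0$ it has at most $(T'+2)^{k+1}$ states, and we iterate its rational transition matrix. ∎

*Remark 3.* For $k=1$ this is the bivariate chain of Lancia et al. [12], and the third claim agrees with the success of their truncation scheme. By Theorem 7, no algorithm can be polynomial in $k$ as well, unless permanents can be computed in polynomial time.

## 5 Conclusions

We have shown that computing the mean workload of the late arrivals queue to a prescribed number of digits is #P-hard when the delay law is part of the input. This holds for every service law with a finite exponential moment and rational load in $(0,1)$. It covers Winsten's exponential server, constant service, and unit service with balking. The reduction uses the fact that delayed customers can overtake one another, which lets a single delay law imitate many independent streams.

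The result does not exclude a closed form for a particular delay law, such as the exponential law of [12]. Nor does it obstruct computation to modest accuracy, as Theorem 8 shows for the slotted queue.

Two questions remain. Our proof uses the exponential moment both in Lemma 1 and in (3.3), so it does not cover heavy-tailed service. We also do not know whether a mixture of $k$ geometric laws can be treated in time $g(k)$ times a polynomial of degree independent of $k$.

## A Numerical continuation

*Proof of Lemma 2.* Let $\Delta_\varepsilon$ be the forward difference with step $\varepsilon$. The quotient $\Delta_\varepsilon^df(0)/(d!\,\varepsilon^d)$ is an average of $f^{(d)}/d!$ over $[0,d\varepsilon]$. If $d\varepsilon$ is small, Cauchy's estimate shows that it differs from the $d$th Taylor coefficient by at most $\varepsilon C_1^{d+1}$, where $C_1$ depends only on $\Omega$ and $C$. A step $\varepsilon=2^{-O(m+L)}$ and values of $f$ correct to $O(m(m+L))$ digits therefore give the required coefficients.

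To reach $f(1)$ we follow [4, Section 2.2]. Fix a rational polynomial $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that maps a closed disc $|\zeta|\le r$, with $r>1$, into $\Omega$.

Such a polynomial exists. Take the Riemann map $\chi$ from the unit disc onto a thin symmetric rectangle in $\Omega$ containing $[0,1]$, with $\chi(0)=0$ and $\chi'(0)>0$. It has real coefficients, and $\chi(s)=1$ for some $s\in(0,1)$. Approximate $\chi(s\zeta)$ by a rational polynomial vanishing at $0$, and divide by its value at $1$.

Now $f(1)=\sum_{d\ge0}[\zeta^d](f\circ\psi)$, and the $d$th term has modulus at most $Cr^{-d}$. Thus $O(m)$ terms suffice. The $d$th term is a linear combination of the Taylor coefficients of $f$ up to order $d$, with rational weights of size $2^{O(d)}$. The first paragraph, with $m$ replaced by a constant multiple, supplies those coefficients to the accuracy needed. ∎
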